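# Geometrical optics is exact for first passage through a Gaussian boundary rougher than the noise: the phase diagram of spike timing

Claude

*Autonomous unpublished manuscript*

**Abstract.** A noisy neuron that receives a fixed input fires when a Gaussian process first meets a frozen boundary. Taillefumier and Magnasco predicted that an input rougher than the noise confines the firing to a Cantor-like set, whatever the noise intensity. We prove this prediction, and determine the phase diagram, when input and noise are independent fractional Brownian motions with arbitrary Hurst exponents $H$ and $K$. For $H<K$ and almost every input, the first-passage law obeys an exact formula: it is the density of surviving paths on the boundary, times a measure built from the input alone. The law has dimension $H$, and its null sets do not depend on the noise intensity, the leak, the threshold or the value of $K>H$. The same holds for the random series used in the original simulations. For $H>K$ the law is equivalent to Lebesgue measure. Averaged over inputs, the time during which its density exceeds $z$ then decays like an exponential of $z^{2(H-K)/(1-K)}$. For $H=K$ the laws at two given noise intensities are almost surely mutually singular. Both off-critical phases follow from one pathwise fact: almost surely, the measure recording the descents of a fractional Brownian path is unchanged by adding any function with a larger Hölder exponent.

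*Abbreviations:* fBm, fractional Brownian motion; PSTH, peristimulus time histogram.

---

Draw a continuous curve, start a Brownian path below it, and wait until the two meet. If the curve is smooth, the meeting time has a density, which is the flux of a solution of the heat equation vanishing on the curve. If the curve is rougher than the path, this description breaks down, and it is not obvious what replaces it.

The question arises in neural coding. A cortical neuron that repeatedly receives the same fluctuating current fires at nearly the same times in every trial, while a constant current produces spikes that drift apart [3]. In an integrate-and-fire model, the repeated input can be absorbed into a frozen moving threshold, so that spike times become first-passage times.

Taillefumier and Magnasco [1, 2] simulated this model and found a transition where the boundary becomes as rough as the noise. Beyond it, the firing appeared to concentrate on a set of measure zero. They argued that stronger noise would move weight between the peaks of the PSTH without broadening them, and proposed that the transition separates rate codes from temporal codes. Their explanation was optical. To first order, paths run into the left flanks of the minima of the boundary, and a "diffractive" correction accounts for the paths that turn corners.

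The rigorous results known to us treat Brownian noise on the smooth side of the transition, or at the transition itself. A boundary with Hölder exponent above $1/2$ gives a density, a fact that goes back to Gevrey (see [1, 4]). At exponent $1/2$ the law can be singular [5], and the additional regularity needed for absolute continuity has been studied in depth [6, 7]. For a Brownian boundary, Krylov [8] proved singularity when the noise is weak. Benjamini and Shamov [9] proved it at every intensity, and asked about other barriers and about the dimension of the set of hitting times.

Here we solve the rough phase for Gaussian inputs. The diffractive correction puts no mass off the flanks, and the optical picture becomes an identity. The method uses no Markov property. When the roles of input and noise are exchanged, it also gives the smooth phase for fractional noise.

## Flanks of a rough boundary

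Fix a horizon $T$. The membrane potential of the leaky integrate-and-fire neuron obeys
$$dV=-\alpha V\,dt+dC(t)+\sigma\,dW(t),\qquad V_0=0, \tag{1}$$
with $\alpha\ge0$ and $\sigma>0$. The neuron fires when $V$ reaches a threshold $l>0$. The input $C$ is frozen and the noise $W$ is redrawn in each trial. As in [1], put
$$U_t=\sigma\int_0^te^{-\alpha(t-v)}dW(v),\qquad L(t)=l-\int_0^te^{-\alpha(t-v)}dC(v),$$
the integrals being defined by parts. Then $U-\sigma W$ and $L+C$ are continuously differentiable, and the first spike occurs at
$$\tau=\inf\{t:U_t\ge L(t)\}.$$
For any frozen boundary $L$ with $L(0)>0$, and any noise $U$, we write $\mu$ for the law of $\tau$ restricted to $(0,T)$.

We now make the flanks precise. For a continuous function $f$, let
$$R_a(f)=\{t\in(a,T): f(v)>f(t)\text{ for all }v\in[a,t)\}$$
be the set of record lows after time $a$. The *flank set* $F(f)$ is the union of the $R_a(f)$ over rational $a$. The *flank measure* is
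$$m_f(E)=\int_{\mathbb R}\#\{t\in E\cap F(f):f(t)=y\}\,dy .$$
Since $f$ is strictly decreasing on $R_a(f)$, we have $m_f(E)=|f(E)|$ for Borel $E\subset R_a(f)$, where $|\cdot|$ is Lebesgue measure. Thus $m_f$ is $\sigma$-finite and has no atoms. It measures how much horizontal light, emitted just to the left, falls on each part of the graph.

The noise will enter through the density of surviving paths, evaluated on the boundary:
$$u(t)=p_t(L(t))\;\mathbb P\big(U<L\text{ on }[0,t)\ \big|\ U_t=L(t)\big). \tag{2}$$
Here $p_t$ is the density of $U_t$, and the conditional law is given by Gaussian regression. For Brownian noise and a smooth boundary, $u$ vanishes identically. This is the absorbing boundary condition.

Two classes of processes will be used. Fix a smooth function $\chi$ with $\mathbf 1_{[-1,1]}\le\chi\le\mathbf 1_{(-2,2)}$, and define the *wells* $w_{d,\rho}(v)=-\chi((v-d)/\rho)$. For $0<H<1$, a continuous centered Gaussian process $G$ on $[0,T]$ is *$H$-rough* if, for some constant $c$:

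- **(R1)** $\mathbb E|G(t)-G(v)|^2\le c|t-v|^{2H}$ for all $t,v$.
- **(R2)** The well $w_{d,\rho}$ has Cameron–Martin norm at most $c\rho^{-H}$ whenever $[d-2\rho,d+2\rho]\subset[0,T]$.

Both fBm of index $H$ and the Schauder series simulated in [1] are $H$-rough.

An *admissible noise of exponent $\beta$* is a centered Gaussian process $U$ with $U_0=0$ and $\beta$-Hölder paths, whose Cameron–Martin space contains every smooth function vanishing near $0$. If $W$ is an fBm of index $K$, the process $U$ above is admissible for every $\beta<K$. These examples are checked in the Appendix.

## Results

Let $C$ and $W$ be independent standard fBms with indices $H,K\in(0,1)$. White noise is the case $K=1/2$. The phases are distinguished by an order parameter, which measures how far the input has recently been above its present value:
$$\Lambda(t)=\limsup_{h\downarrow0}\frac{C(t-h)-C(t)}{h^H\sqrt{2\log\log(1/h)}} .$$

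**Theorem 1 (phase diagram).** *For almost every input $C$, the law of the first spike of (1) behaves as follows.*

*(a) If $H>K$, then $\mu$ is equivalent to Lebesgue measure on $(0,T)$, and $\Lambda=1$ $\mu$-almost everywhere. The equivalence holds for every boundary with $L(0)>0$ that is Hölder of some exponent greater than $K$.*

*(b) If $H=K$, then $\Lambda=\sigma/\sqrt{1+\sigma^2}$ $\mu$-almost everywhere. Hence $\mu$ is singular both to Lebesgue measure and to $m_{-C}$, and the laws for two given values of $\sigma$ are mutually singular.*

*(c) If $H<K$, then $\Lambda=0$ $\mu$-almost everywhere, and*
$$\mu(dt)=u(t)\,m_{-C}(dt), \tag{3}$$
*with $u>0$ almost everywhere for $m_{-C}$. The measure $\mu$ has exact dimension $H$.*

*In (a) and (c), the exceptional set of inputs does not depend on $K,\sigma,\alpha,l$.*

Exact dimension $H$ means that $\log\mu([t-r,t+r])/\log r\to H$ as $r\downarrow0$, for $\mu$-almost every $t$. The formula and the dimension in (c) are a special case of the next theorem.

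**Theorem 2 (the rough phase).** *Let $G$ be $H$-rough. Almost surely, the following statements hold simultaneously for all $\beta>H$ and all $\beta$-Hölder functions $g$.*

*(i) $m_{G+g}=m_G$.*

*(ii) Suppose that $L=G+g$ satisfies $L(0)>0$, and let $U$ be any admissible noise of exponent $\beta$. Then $\mu=u\,m_G$, with $u>0$ almost everywhere for $m_G$. The measure $\mu$ charges every interval and has exact dimension $H$.*

*(iii) In the setting of (ii), fix $\varepsilon>0$ and a compact interval $J\subset(0,T)$, and consider the dyadic bins of width $\delta=2^{-n}$ in $J$. For some $c>0$ and all large $n$, each bin has mass at most $\delta^{H-\varepsilon}$. Moreover, after at most $\delta^{-H-\varepsilon}$ bins are removed, the others have total mass at most $\exp(-\delta^{-c})$.*

In (i), the function $g$ may be chosen after seeing $G$. Even for independent perturbations, (i) cannot be reduced to an equivalence of laws: the sum of independent fBms of indices $H<K$ is equivalent in law to the first one only when $K-H>1/4$ [10].

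Part (iii) describes what a simulation sees. For every $p>H$, the number of bins with mass above $\delta^p$ is $\delta^{-H+o(1)}$. Two independent trials have their first spike in the same bin of $J$ with probability $\delta^{H+o(1)}$.

For white noise, the conclusion extends to whole spike trains and to nonlinear neurons.

**Corollary.** *Let $G$ be $H$-rough with $H<1/2$. Almost surely, the following holds for every input $C$ such that $C+G$ is Lipschitz. Let*
$$dV=\Phi(t,V)\,dt+dC+\sigma\,dW,\qquad V_0=0,$$
*where $W$ is a Brownian motion, $\sigma>0$, and $\Phi$ is continuous and uniformly Lipschitz in $V$. Reset $V$ to $0$ whenever it reaches $l>0$. Then, on $\{0<t_1<\dots<t_n<T\}$, the law of the first $n$ spikes is equivalent to $m_G^{\otimes n}$. The PSTH, defined as the mean spike-counting measure, is equivalent to $m_G$.*

One part of the theory needs no assumption on the input beyond continuity.

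**Theorem 3 (arbitrary boundaries).** *Let $L$ be continuous with $L(0)>0$, and let $U$ be an admissible noise of exponent $\beta$. On every Borel set $E\subset(0,T)$ of packing dimension less than $\beta$, we have $\mu=u\,m_L$, and $u>0$ almost everywhere for $m_L$.*

For example, suppose that a neuron with white noise fires with positive probability in a set of packing dimension below $1/2$. Then it does so at every noise intensity.

The transition was located in [1] through the tail of the distribution of firing rates. Our last theorem determines this tail in the smooth phase.

**Theorem 4 (tail of the rate).** *In the setting of Theorem 1, let $H>K$ and let $\varrho$ be the density of $\mu$. For a compact interval $J\subset(0,T)$ of positive length, put*
$$\Theta(z)=\mathbb E\,\big|\{t\in J:\varrho(t)>z\}\big|,$$
*the expectation being over the input. There are $c_1,c_2>0$ such that, for all large $z$,*
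$$\exp(-c_1z^{\theta})\le\Theta(z)\le\exp(-c_2z^{\theta}),\qquad \theta=\frac{2(H-K)}{1-K}.$$

## Discussion

The two off-critical phases have the same cause. A first passage is a flank of $L-U$, and the flank measure of $L-U$ is that of its rougher term. If the rougher term is the noise, it changes from trial to trial, and averaging spreads its flanks over the time axis. If the rougher term is the input, nothing is averaged. The input then decides when firing is possible, and the neuron supplies only the weight $u$.

This gives a precise meaning to a temporal code that withstands noise. All the neurons of the Corollary fire on one set of dimension $H$, determined by their common input. Their weights on this set can be very different. Formula (3) also shows why the flux description fails: all absorption takes place at times where $u>0$, that is, where the absorbing boundary condition does not hold.

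The critical line behaves like neither phase. There, the input and one exactly observed spike time determine $\sigma$. Off the line this is impossible, because the laws for different $\sigma$ are equivalent.

For white noise, the exponent in Theorem 4 is $4H-2$. It vanishes linearly at the transition, and the tail is exponential only at $H=3/4$. The fits in [1] suggested an exponential tail for every $H>1/2$. They concern a finite range of rates in the PSTH of one periodic input, whereas Theorem 4 concerns the first spike, asymptotically and on average over inputs.

We have not computed the dimension of $\mu$ on the critical line. Nor do we claim (3) for every deterministic rough boundary. A Hölder exponent alone cannot imply it, since a boundary may be rough on one interval and smooth on another.

## Appendix: Proofs

Throughout, $c$ denotes positive constants that may change from line to line. We write $\operatorname{osc}_I f$ for the oscillation of $f$ on $I$, and $N_n(X)$ for the number of closed dyadic intervals of length $2^{-n}$ that meet $X$. Packing dimension is denoted by $\dim_P$. A set has $\dim_P<\gamma$ only if it is covered by countably many compact sets of upper box dimension less than $\gamma$ [11].

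### Gaussian Preliminaries

We use Fernique's theorem: an almost surely finite measurable seminorm of a Gaussian process has Gaussian tails. We also use the Cameron–Martin theorem, by which a shift $k$ of finite Cameron–Martin norm $\|k\|$ preserves null sets. See [12] for both. Quantitatively, for a Borel set of paths $\mathcal A$ and $z>0$,
$$\mathbb P(G\in\mathcal A)\le e^{z\|k\|+\|k\|^2/2}\;\mathbb P(G\in\mathcal A+k)+e^{-z^2/2}. \tag{4}$$
Indeed, $\mathbb P(G\in\mathcal A+k)=\mathbb E[e^{-\|k\|\zeta-\|k\|^2/2};G\in\mathcal A]$ with $\zeta$ standard normal, and we restrict the expectation to $\{\zeta\le z\}$. By (R1), an $H$-rough process is almost surely Hölder of every exponent below $H$.

We take each fBm to be defined on the whole line. For index $H$, a smooth compactly supported $k$ with $k(0)=0$ has squared norm $c\int|\hat k(\omega)|^2|\omega|^{1+2H}d\omega$, and restriction to $[0,T]$ does not increase the norm. Scaling gives (R2). The filter $W\mapsto U$ has inverse $k\mapsto\sigma^{-1}(k+\alpha\int_0^\cdot k)$, which preserves the smooth functions vanishing near $0$. Hence $U$ is admissible.

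The boundaries of [1] are $l+G$, where $G=\sum a_n\xi_{n,j}\psi_{n,j}$. The $\xi_{n,j}$ are independent standard normals, and $a_n$ is comparable to $2^{-nH}$. The $\psi_{n,j}$ are the dyadic tents of height one, or their Ornstein–Uhlenbeck versions made of $\sinh$ arcs. Condition (R1) follows from
$$\sum_n2^{-2nH}\min(1,2^nh)^2\le ch^{2H}.$$
If $\psi_{n,j}$ has support $[x-s,x+s]$, the coefficient of a function $k$ along it is
$$k(x)-\frac{k(x-s)+k(x+s)}{2\cosh\alpha s}.$$
A well of width $\rho$ therefore has $O(1)$ nonzero coefficients, each $O(1)$, at every level with $2^n\rho\le1$. At each finer level it has $O(2^n\rho)$ nonzero coefficients, each $O((2^n\rho)^{-2})$. Dividing by $a_n$ and summing the squares gives $O(\rho^{-2H})$, which is (R2).

### Flank Measure on Thin Sets

This section is deterministic. Let $S^\gamma(f)$ be the set of $t$ such that $f(t-h)-f(t)\ge h^\gamma$ for all small $h>0$. On a thin set, almost every flank is this steep.

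**Lemma 1.** *If $f$ is continuous and $E$ is Borel with $\dim_PE<\gamma$, then $m_f(E\setminus S^\gamma(f))=0$.*

*Proof.* We may assume that $E\subset R_a(f)$ and $\sum_nN_n(E)2^{-n\gamma}<\infty$. Write $\underline f(v)=\min_{[a,v]}f$.

Let $t\in E\setminus S^\gamma(f)$. For infinitely many $n$ there is $h\in[2^{-n},2^{1-n})$ with $t-h\ge a$ and $f(t-h)<f(t)+h^\gamma$. Let $d$ be the largest multiple of $2^{-n}$ strictly below $t$. Then $t-h\le d<t$, so
$$f(t)<\underline f(d)\le f(t-h)<f(t)+2^{(1-n)\gamma}.$$
There are at most $N_n(E)$ possible values of $d$. Thus $f(t)$ lies in a set, independent of $t$, of measure at most $N_n(E)2^{(1-n)\gamma}$. By the Borel–Cantelli lemma, $|f(E\setminus S^\gamma(f))|=0$. ∎

**Lemma 2.** *If $f$ is continuous, $g$ is $\beta$-Hölder, and $E$ is Borel with $\dim_PE<\beta$, then $m_{f+g}=m_f$ on $E$.*

*Proof.* Choose $\gamma\in(\dim_PE,\beta)$. By Lemma 1, the restrictions of both measures to $E$ are carried by $S=S^\gamma(f)\cup S^\gamma(f+g)$. For $t\in S$, the increments
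$$f(v)-f(t)\quad\text{and}\quad(f+g)(v)-(f+g)(t)$$
are positive for $v<t$ near $t$, and their ratio tends to $1$ as $v\uparrow t$.

Fix $\eta\in(0,1)$. For rational $a$, let $S_a$ be the Borel set of $t>a$ such that, for all $v\in[a,t)$, both increments are positive and the second is between $1-\eta$ and $1+\eta$ times the first. These sets cover $S$, and $S_a\subset R_a(f)\cap R_a(f+g)$.

On $f(S_a)$, the map $f(t)\mapsto(f+g)(t)$ multiplies distances by factors in $[1-\eta,1+\eta]$. It therefore does the same to Lebesgue measure. Hence $(1-\eta)m_f\le m_{f+g}\le(1+\eta)m_f$ on each $S_a$, and so on $S$. Let $\eta\to0$. ∎

### A Formula for the First-Passage Law

We disintegrate the noise along one direction, as in the stratification method [13]. For smooth paths, the outcome would be a formula of Rice–Durbin type [14].

**Proposition.** *Let $U$ be admissible, let $L$ be continuous with $L(0)>0$, and let $E\subset(0,T)$ be Borel.*

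*(i) $\mu(E)=0$ if and only if $m_{L-U}(E)=0$ almost surely.*

*(ii) If almost surely $m_{L-U}=m_L$ on $E$, then $\mu=u\,m_L$ on $E$.*

*(iii) If $E\subset(b,T)$ with $b>0$, then*
$$\mu(E)\le c\;\mathbb E\,m_{L-U}\big(E\cap R_b(L-U)\big),$$
*where $c$ depends only on $b$ and the law of $U$.*

*Proof.* We may assume throughout that $E\subset(b,T)$ with $b>0$. Choose a smooth $\kappa$ with values in $[0,1]$, equal to $0$ near $0$ and to $1$ on $[b,T]$. Since $\kappa$ is in the Cameron–Martin space,
$$U=\xi\kappa+\tilde U, \tag{5}$$
where $\xi$ is a nondegenerate centered normal variable independent of the centered Gaussian process $\tilde U$. Let $\varphi$ be the density of $\xi$, and put $f=L-\tilde U$. On $[b,T]$, the functions $f$ and $L-U$ differ by a constant. They therefore have the same flank measure on $(b,T)$, and the same sets $R_a$ for $a\ge b$.

Let $\Psi(t)$ be the indicator that $f(t)\kappa+\tilde U<L$ on $[0,t)$. For $t>b$, we have $\tau=t$ exactly when $\xi=f(t)$ and $\Psi(t)=1$. Moreover, $\Psi(t)=1$ forces $t\in R_b(f)$. On this set $f$ is injective and carries $m_f$ to Lebesgue measure on its image. Integrating over $\xi$ gives
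$$\mathbb P(\tau\in E\mid\tilde U)=\int_{E\cap R_b(f)}\varphi(f(t))\,\Psi(t)\,m_f(dt). \tag{6}$$
This proves (iii) and the "if" part of (i).

For (ii), fix $t>b$ and a bounded continuous functional $\Gamma$ of the path. Since $U_t=\xi+\tilde U_t$,
$$\mathbb E\big[\varphi(y-\tilde U_t)\,\Gamma\big((y-\tilde U_t)\kappa+\tilde U\big)\big]=p_t(y)\,\mathbb E[\Gamma(U)\mid U_t=y]$$
for almost every $y$. Both sides are continuous in $y$, so they agree for every $y$. The identity then extends to bounded Borel $\Gamma$. Taking $y=L(t)$ gives $\mathbb E[\varphi(f(t))\Psi(t)]=u(t)$. Under the hypothesis of (ii), the measure in (6) is the deterministic measure $m_L$, and Tonelli's theorem proves (ii).

Finally, suppose that $m_{L-U}(E)>0$ with positive probability. Then, for some rational $a\ge b$, the set $f(E\cap R_a(f))$ has positive length with positive probability. Since $\varphi>0$, the variable $\xi$ lies in this set with positive probability. On that event there is $t\in E\cap(a,T)$ with $U_t=L(t)$ and $U<L$ on $[a,t)$.

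Choose smooth $k_j\ge0$, compactly supported in $(0,a)$, with $k_j\ge j$ on $[1/j,a-1/j]$. On our event, $U<L$ near $0$ and near $a$. So for all large $j$, the path $U-k_j$ first meets $L$ at $t$. Hence, for some fixed $j$, the path $U-k_j$ has its first passage in $E$ with positive probability. By the Cameron–Martin theorem, $\mu(E)>0$. ∎

*Proof of Theorem 3.* By Lemma 2, almost surely $m_{L-U}=m_L$ on $E$. Part (ii) of the Proposition gives the formula. Part (i) shows that $\mu$ and $m_L$ have the same null subsets of $E$, so $u>0$ almost everywhere there. ∎

### Rigidity of the Flank Measure

The record set of fBm has dimension $H$ [15, 16], a consequence of Molchan's persistence exponent [17]. We need this bound for the records of all smoother perturbations at once, and without stationarity. The proof uses the principle that a Cameron–Martin shift does not change a persistence exponent [18].

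Call $J=[a,a']$ a *window* if $0\le a<a'$ and $2a'-a\le T$. Define the compact set of near-records
$$A_J^\gamma=\{t\in J: G(v)\ge G(t)-(t-v)^\gamma\text{ for all }v\in[a,t]\}.$$

**Lemma 3.** *Let $G$ be $H$-rough and $\gamma>H$. There is $c$ such that, for all windows $J$ and all $n\ge1$,*
$$\mathbb E\,N_n(A_J^\gamma)\le2^{nH}e^{c\sqrt n}.$$

*Proof.* Put $r=2^{-n}$. Consider the dyadic intervals $I=[d,d+r]$ with $a+2r\le d\le a'$. At most four others meet $J$. For each such $I$, set
$$k=\sum_\rho\big(r^H+(5\rho)^\gamma\big)\,w_{d,\rho},$$
summing over $\rho=r,2r,4r,\dots$ with $2\rho\le d-a$. These wells are supported in $[0,T]$. By (R2),
$$\|k\|\le c\sum_\rho\big((r/\rho)^H+\rho^{\gamma-H}\big)\le c.$$

Suppose that $t\in I\cap A_J^\gamma$. Given $v\in[a,d-2r]$, take the scale with $2\rho\le d-v<4\rho$. Then $t-v\le5\rho$ and $w_{d,\rho}(v)=0$, while every well takes its minimum value $-1$ at $t$. Hence $k(v)-k(t)\ge r^H+(t-v)^\gamma$, and
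$$(G+k)(v)\ge(G+k)(t)+r^H.$$
So $G+k$ belongs to the set $\mathcal D_I$ of paths whose running minimum, started at $a$, drops by at least $r^H$ during $[d-2r,d+r]$. By (4) with $z=2\sqrt n$,
$$\mathbb P(I\cap A_J^\gamma\ne\emptyset)\le e^{c\sqrt n}\,\mathbb P(G\in\mathcal D_I)+2^{-n}.$$
The total drop of the running minimum is at most $\operatorname{osc}_{[0,T]}G$. Thus $G$ lies in at most $3r^{-H}\operatorname{osc}_{[0,T]}G$ of the sets $\mathcal D_I$. Summing over $I$ proves the lemma. ∎

*Proof of Theorem 2(i).* Let $A$ be the union of the sets $A_J^\gamma$ over rational $\gamma>H$ and windows with rational endpoints. By Lemma 3, Markov's inequality and the Borel–Cantelli lemma, each of these sets almost surely has upper box dimension at most $H$. Hence, almost surely,
$$\dim_PA\le H. \tag{7}$$

Let $g$ be $\beta$-Hölder with $\beta>H$, and take a rational $\gamma\in(H,\beta)$. If $t\in F(G+g)$, then for $v<t$ near $t$,
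$$G(v)-G(t)>-c(t-v)^\beta\ge-(t-v)^\gamma.$$
Therefore
$$F(G+g)\subset A. \tag{8}$$
In particular, both $m_G$ and $m_{G+g}$ are carried by $A$. They agree there by Lemma 2. ∎

### The Rough Phase

*Proof of Theorem 2(ii).* If $\tau<T$, then $\tau\in F(L-U)$, which lies in $A$ by (8). Theorem 3 with $E=A$, together with part (i), gives $\mu=u\,m_G$ and the positivity of $u$.

If $m_G$ vanished on an open interval, $G$ would be nondecreasing there. That interval would then lie in the set $A$ built from the $H$-rough process $-G$, contrary to (7). So $\mu$ charges every interval.

For intervals $I\subset(b,T)$ and any $\varepsilon>0$, part (iii) of the Proposition gives
$$\mu(I)\le c\big(\operatorname{osc}_IL+\mathbb E\operatorname{osc}_IU\big)\le c|I|^{H-\varepsilon}. \tag{9}$$
Thus the lower local dimension of $\mu$ is at least $H$ everywhere in $(0,T)$. A finite measure carried by a set of packing dimension at most $H$ has upper local dimension at most $H$ almost everywhere [11, Prop. 2.3]. So $\mu$ has exact dimension $H$. ∎

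*Proof of Theorem 2(iii).* The first claim follows from (9). For the second, we may take $\varepsilon$ rational. Fix a rational $\gamma\in(H,\beta)$, put $\ell=\delta^{\varepsilon/2}$, and consider the windows $J_i=[i\ell,(i+1)\ell]$ with $(i+2)\ell\le T$. They cover $J$ for large $n$.

By Lemma 3 and the Borel–Cantelli lemma, almost surely at most $\delta^{-H-\varepsilon}$ bins meet $\bigcup_iA_{J_i}^\gamma$ for all large $n$. Only countably many pairs $(\varepsilon,\gamma)$ occur, so the exceptional set does not depend on $g$ or $U$.

Suppose that $\tau\in J_i$, and that the $\beta$-Hölder seminorm of $U-g$ is at most $\ell^{\gamma-\beta}$. For $v\in[i\ell,\tau]$,
$$G(v)-G(\tau)\ge(U-g)(v)-(U-g)(\tau)\ge-(\tau-v)^\gamma,$$
so $\tau\in A_{J_i}^\gamma$. By Fernique's theorem, the bound on the seminorm fails with probability at most $\exp(-\delta^{-c})$ for large $n$. ∎

*Proof of the Corollary.* Suppose that $V$ starts from $0$ at any time $s<T$. By Girsanov's theorem for drifts of linear growth, the law of the next spike on $(s,T)$ is equivalent to the law obtained with $\Phi=0$. The latter is the first-passage law of $\sigma(W-W(s))$ through $l+C(s)-C$.

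By (8), this law is carried by $A$. By Theorem 3 on $[s,T]$ and Theorem 2(i), it is equivalent to $m_G$ on $(s,T)$. This holds for every $s$, so the strong Markov property and induction give the statement for $n$ spikes. The PSTH is the sum of the laws of the successive spikes. Each is absolutely continuous with respect to $m_G$, and the first is equivalent to it. ∎

### The Smooth Phase

*Proof of Theorem 1(a).* Let $L$ be Hölder of some exponent greater than $K$. Then $L-U=\sigma(-W+g)$, where $g$ is also Hölder of some exponent greater than $K$. We apply Theorem 2(i) to the noise, and find that almost surely
$$m_{L-U}=\sigma\,m_{-W}. \tag{10}$$

Regard $m_{-W}$ as a random measure on the whole line. It is $\sigma$-finite, almost surely nonzero, and stationary under translations. For Borel $E$, Tonelli's theorem gives
$$\int_{\mathbb R}m_{-W}(E+s)\,ds=|E|\;m_{-W}(\mathbb R),$$
with the convention $0\cdot\infty=0$. The probability that $m_{-W}(E+s)>0$ does not depend on $s$. Hence $m_{-W}(E)=0$ almost surely if and only if the integral vanishes almost surely, that is, if and only if $|E|=0$. By part (i) of the Proposition, $\mu$ is equivalent to Lebesgue measure.

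At each fixed $t$, the law of the iterated logarithm for fBm [19] states that $\Lambda(t)=1$ almost surely. By Fubini's theorem, almost surely $\Lambda=1$ Lebesgue-almost everywhere. ∎

### The Critical Line

For an fBm $B$ of index $H$, put
$$\eta_j(t)=2^{jH}\big(B(t)-B(t-2^{-j})\big).$$
At fixed $t$ these are standard normal variables, and the covariance of fBm gives
$$|\mathbb E\,\eta_i(t)\eta_j(t)|\le c\,2^{-\min(H,1-H)|i-j|}. \tag{11}$$

**Lemma 4.** *There is a constant $M$ such that almost surely, for all large $n$ and all $t\in[0,T]$, at least $n/2$ of the indices $j\in[n,2n)$ satisfy $\eta_j(t)\le M$.*

*Proof.* Fix $t$ and a set $S$ of at least $n/2$ indices. By (11), the sum $\sum_{j\in S}\eta_j(t)$ has variance at most $c|S|$. So the probability that $\eta_j(t)>M-1$ for all $j\in S$ is at most $\exp(-c(M-1)^2n)$.

For large $M$, this remains summable in $n$ after a union bound over the $2^n$ sets $S$ and over a grid of mesh $2^{-6n}$. Since $B$ is locally $H/2$-Hölder, moving $t$ to the nearest grid point changes each $\eta_j(t)$ by $O(2^{2nH}2^{-3nH})$. This is eventually less than $1$. ∎

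*Proof of Theorem 1(c).* Apply Theorem 2 with $G=-C$, $g=L+C$ and $\beta\in(H,K)$. It remains to identify $\Lambda$. Lemma 4 gives $\Lambda\ge0$ everywhere, and $\Lambda\le0$ on $F(-C)$ by definition. ∎

*Proof of Theorem 1(b).* The rotation and the upper bound follow Benjamini and Shamov's argument for Brownian motion [9]. The matching lower bound is what separates different intensities.

Put $s=\sqrt{1+\sigma^2}$. The processes $B=(C+\sigma W)/s$ and $B'=(\sigma C-W)/s$ are independent fBms, and
$$C=(B+\sigma B')/s.$$
By (1), $\tau$ is a function of $B$. We condition on $B$, on the event $\tau<T$. Then $h\mapsto B'(\tau-h)-B'(\tau)$ is an fBm.

The function $V-sB$ is Lipschitz, and $V(\tau-h)<V(\tau)$. Hence $B(\tau-h)-B(\tau)\le O(h)$. The law of the iterated logarithm for $B'$ gives $\Lambda(\tau)\le\sigma/s$.

For the converse, fix $\varepsilon\in(0,1)$. By Lemma 4 and (11), for large $n$ there is a set $S_n\subset[n,2n)$, determined by $B$ and of size at least $c_\varepsilon n$, with two properties:

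- $B(\tau-2^{-j})-B(\tau)\ge-M2^{-jH}$ for every $j\in S_n$.
- The indices are so far apart that the variables $\zeta_j=2^{jH}(B'(\tau-2^{-j})-B'(\tau))$, $j\in S_n$, have pairwise correlations at most $\varepsilon$.

By Slepian's inequality, $\max_{S_n}\zeta_j$ stochastically dominates $\sqrt\varepsilon\,Z_0+\sqrt{1-\varepsilon}\max_{S_n}Z_j$, where the $Z_j$ are independent standard normals. So it exceeds $(1-\varepsilon)\sqrt{2\log n}$ with probability tending to $1$. It therefore does so for infinitely many $n$, almost surely. Since $\log\log2^j\sim\log n$ on $S_n$, we get $\Lambda(\tau)\ge(1-\varepsilon)\sigma/s$.

Thus $\Lambda(\tau)=\sigma/s$ almost surely on $\{\tau<T\}$, and Fubini's theorem gives the statement for almost every $C$. The singularity claims follow because $\Lambda$ depends only on $C$, equals $1$ Lebesgue-almost everywhere, and vanishes on $F(-C)$. ∎

### Tails of the Firing Rate

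*Proof of Theorem 4.* Fix $\beta\in(K,H)$ and $0<b<\min J$. Put
$$Q(z)=\int_z^\infty\Theta(y)\,dy=\mathbb E\int_J(\varrho(t)-z)_+\,dt .$$
It suffices to prove the two bounds for $Q$. Indeed, $\Theta$ is nonincreasing, so
$$\Theta(z+1)\le Q(z)\le qz\,\Theta(z)+Q(qz)$$
for $q>1$. Once the bounds for $Q$ are known, a large fixed $q$ gives $Q(qz)\le Q(z)/2$ for large $z$.

We will take $z$ proportional to $r^{K-1}$ with $r$ small, so that $z^\theta$ is proportional to $r^{2(K-H)}$.

**Upper bound.** Consider the stationary random set
$$D_r=\{t\in\mathbb R:W(t-h)-W(t)\le r^{K-\beta}h^\beta\text{ for all }h\in[0,r]\}.$$
We first show that $\lambda=\mathbb E\,m_{-W}([0,1]\cap D_1)$ is finite.

The set $[0,1]\cap D_1$ lies in the set $X=A^\beta_{[0,1]}$ built from $G=-W$ on $[0,2]$. For $t_0<\dots<t_p$ in $X$, each increment $G(t_{i+1})-G(t_i)$ is at most $(t_{i+1}-t_i)^\beta$. At most $N_n(X)$ of the gaps $t_{i+1}-t_i$ lie in $(2^{-n},2^{1-n}]$. Hence the total variation of $G$ on $X$ is at most
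$$\operatorname{osc}_{[0,1]}G+2\sum_{n\ge1}N_n(X)\,2^{(1-n)\beta}.$$
This has finite mean by Lemma 3, applied with exponent $K$. It also bounds $m_G(X)$. To see this, extend $G|_X$ linearly across the gaps of $X$, and use Banach's theorem that the variation of a continuous function is the integral of its number of preimages. So $\lambda<\infty$.

By stationarity and scaling, for every Borel $E$,
$$\mathbb E\,m_{-W}(E\cap D_r)=\lambda\,r^{K-1}|E|. \tag{12}$$

Write $L-U=\sigma(-W+g)$. Then $\sigma g=l-C+\alpha\int_0^\cdot V$, where $V$ solves (1) without reset. Let $\mathcal B$ be the event that
$$|g(t)-g(v)|>r^{K-\beta}|t-v|^\beta$$
for some $t,v\in[0,T]$ with $|t-v|\le r$.

On $\mathcal B$, one of two things happens. Either $\sup|V|>cr^{K-1}$, or the $\beta$-Hölder seminorm of $C$ exceeds $cr^{K-\beta}$ on one of $O(1/r)$ intervals of length $2r$. That seminorm has the law of $(2r)^{H-\beta}$ times the seminorm on $[0,1]$. Fernique's theorem therefore gives, for small $r$,
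$$\mathbb P(\mathcal B)\le\exp(-cr^{2(K-H)}).$$

Off $\mathcal B$, and for $r<\min J-b$, we have $J\cap R_b(L-U)\subset D_r$. In any case, the flank measure of $R_b(L-U)$ is at most $\operatorname{osc}_{[0,T]}(L-U)$. Split the expectation in part (iii) of the Proposition according to $\mathcal B$, and use (10) and (12). For Borel $E\subset J$, this gives
$$\mu(E)\le cr^{K-1}|E|+\mu'(E),$$
where $\mu'$ is a measure depending on $C$ with
$$\mathbb E\,\mu'(J)\le c\,\mathbb E\big[\operatorname{osc}_{[0,T]}(L-U);\mathcal B\big]\le c\,\mathbb P(\mathcal B)^{1/2}.$$
Thus $Q(cr^{K-1})\le c\,\mathbb P(\mathcal B)^{1/2}$, which is the upper bound.

**Lower bound.** We dig a narrow well in the boundary at the midpoint $d$ of $J$. Use the decomposition (5), with $f=L-\tilde U$. Put
$$\psi(h)=\min\{1,\;r^K(1+h/r)^\beta\},\qquad Y=|f(d)|+\sup_{b\le v\le d}\frac{|f(v)-f(d)|}{\psi(d-v)}.$$
We have $\mathbb E\operatorname{osc}_{[d-h,d]}f\le ch^K$ for $h\le d-b$. Since $\beta>K$, summing over the scales $h=2^ir$ shows that $\mathbb EY$ is bounded uniformly in $r$.

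The process $f-l$ is centered Gaussian, so $f>0$ on $[0,b]$ with positive probability. Hence there are constants $y,c_0>0$ such that, for all small $r$, the event
$$\mathcal G=\{Y\le y\ \text{ and }\ f>0\text{ on }[0,b]\}$$
has probability at least $c_0$. This event is independent of $\xi$.

Let $M=5(y+3)$, and set
$$k=M\sum_\rho r^K(\rho/r)^\beta\,w_{d,\rho},$$
summing over $\rho=r,2r,4r,\dots$ with $r^K(\rho/r)^\beta\le1$. The support of $k$ shrinks to $\{d\}$ as $r\to0$. Since $\beta<H$, condition (R2) for $C$ gives $\|k\|\le cr^{K-H}$. Also,
$$-cM\le k(d)\le-\frac M2,\qquad k(v)-k(d)\ge\frac M5\,\psi(d-v)\quad\text{for }v\le d-2r.$$
For the last inequality, use the scale with $2\rho\le d-v<4\rho$, or the largest scale if that one does not occur in the sum.

Replacing the input $C$ by $C-k$ replaces $f$ by $f^*=f+k+k_1$, where
$$k_1(t)=-\alpha\int_0^te^{-\alpha(t-v)}k(v)\,dv.$$
As $r\to0$, the function $k_1$ vanishes on $[0,b]$, tends uniformly to $0$, and has a bounded Lipschitz constant. So, for small $r$, we have $|k_1|\le1$ and $|k_1(v)-k_1(d)|\le\psi(d-v)$ for $v\le d$. On $\mathcal G$ it follows that
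$$f^*>0\ \text{ on }[0,b],\qquad f^*\ge f^*(d)+2r^K\ \text{ on }[b,d-2r],\qquad -c\le f^*(d)\le-1.$$

Suppose in addition that $\xi\in[f^*(d),f^*(d)+r^K]$, which has conditional probability at least $cr^K$. Then $\xi\le0$, so $\xi\kappa<f^*$ on $[0,d-2r]$, while $\xi\ge f^*(d)$. The first passage therefore lies in $I=[d-2r,d]$.

The inputs with $\mathbb P(\mathcal G\mid C)\ge c_0/2$ have probability at least $c_0/2$. For each of them, the input $C-k$ gives $\mu(I)\ge c_3r^K$, with $c_3>0$ independent of $r$. By (4), with a large fixed value of its parameter $z$,
$$\mathbb P\big(\mu(I)\ge c_3r^K\big)\ge\exp(-cr^{2(K-H)}).$$
Since $|I|=2r$,
$$Q\big(\tfrac14c_3r^{K-1}\big)\ge\mathbb E\big(\mu(I)-\tfrac12c_3r^K\big)_+\ge\tfrac12c_3r^K\exp(-cr^{2(K-H)}).$$
This is the lower bound. ∎
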